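# Approximation Schemes and Two-Period Hardness for Open-Pit Mine Scheduling on Regular Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Constrained Pit Limit Problem (CPIT) is the multi-period version of the Precedence Constrained Knapsack Problem. The blocks of a mine are extracted under slope constraints and one capacity per period, so as to maximize the discounted profit. The optimal sequence of macroitems solves its Linear Programming relaxation, but the resulting bound can be arbitrarily weak. We give approximation schemes for the integer problem on three-dimensional block models with bounded integer weights and *regular* geometry, a condition that holds when the wall slopes are bounded and the ground is flatter than the walls.

For every fixed $\varepsilon>0$ and any number of periods, we compute a schedule that exceeds each capacity by at most a factor $1+\varepsilon$ plus the weight of one block. Its value is at least $1-\varepsilon$ times the discounted revenue, minus $1+\varepsilon$ times the discounted mining cost, of every feasible schedule. The running time is linear in the size of the time-indexed formulation, up to a polylogarithmic factor whose exponent depends on the fixed parameters. For a fixed number of periods no revenue is lost, and the capacities and a fixed number of side constraints with bounded integer coefficients are met up to $\varepsilon$ times the cumulative capacity.

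We also show that some slack is unavoidable unless P = NP. With exact capacities, the CPIT is NP-hard for two periods, six benches of unit blocks, the standard five-block slope pattern and profits in $\{0,\dots,10\}$. With signed profits, it is NP-hard to decide whether the optimal value is positive.

**Keywords:** Precedence Constrained Knapsack Problem, Open-pit mine scheduling, Approximation schemes, Macroitems, NP-hardness

## 1 Introduction

Consider a directed acyclic graph $\mathcal G=(\mathcal I,\mathcal A)$ with $n$ items, called *blocks*, and $m$ arcs. An arc $(i,j)$ means that $i$ cannot be extracted before $j$. Block $i$ has a profit $p_i$ of either sign and a positive integer weight $w_i$. We write $P(M)$ and $W(M)$ for the total profit and weight of a set $M$. A *pit* is a set of blocks that no arc leaves.

Given $T$ periods with capacities $c_1,\dots,c_T$ and discount factors $\gamma_1\ge\dots\ge\gamma_T\ge0$, a *schedule* $\mathcal S$ is a sequence of pits $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_T$. It is *feasible* if $W(S_t\setminus S_{t-1})\le c_t$ for every $t$. The *Constrained Pit Limit Problem* (CPIT) asks for a feasible schedule that maximizes the net present value

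$$\mathrm{NPV}(\mathcal S):=\sum_{t=1}^T\gamma_t\,P(S_t\setminus S_{t-1}).$$

This is a basic model of strategic mine planning [6, 10, 15]. For $T=1$ it is the *Precedence Constrained Knapsack Problem* (PCKP).

The *Linear Programming* (LP) relaxation of the CPIT is well understood. Chicoisne et al. [6] solve it by means of the nested pits of Lerchs and Grossmann [17], and Bienstock and Zuckerberg [2] treat additional side constraints. Dose, Furini and Locatelli [8] describe the primal and dual LP solutions of the PCKP through the *optimal sequence of macroitems*, which are groups of blocks taken in order of decreasing profit-to-weight ratio. They ask whether this structure leads to better algorithms for the integer problem. One obstacle is that a macroitem can be much heavier than a capacity. The relaxation then extracts the same fraction of all its blocks and gives no indication of how to divide it. The mining literature calls this the *gap problem* [18].

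Less is known about the integer problem. On arbitrary graphs the PCKP is strongly NP-hard [14], and with unit weights it is as hard to approximate as the densest $k$-subhypergraph problem [7]. These results do not concern the geometric graphs of actual mines. Approximation schemes exist for the PCKP on trees [14] and on two-dimensional orders [16], and for multi-period knapsack problems without precedences [11]. Carrasco, Fuentes and Moreno [4] bound the effect of grouping periods geometrically in discounted project scheduling. Mine schedules are computed in practice by block aggregation [3] and by LP-based heuristics [6]. We know of no earlier approximation scheme for the multi-period problem on three-dimensional block models, and of no hardness proof for such models with unit blocks and a fixed number of periods.

This paper provides both. The algorithms assume integer weights bounded by a constant and a *regular* block model (Definition 1). Regularity allows the slopes to vary with position and direction. No assumption is made on the distribution of the ore. We write each profit as a nonnegative revenue minus a mining cost proportional to the weight, and we prove the following for every fixed $\varepsilon>0$.

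- For any number of periods, one can compute a schedule that extracts at most $(1+\varepsilon)c_t$ plus the weight of one block in period $t$. Its value is at least $1-\varepsilon$ times the revenue minus $1+\varepsilon$ times the cost of any feasible schedule. The running time is $(n+m)T$ up to a polylogarithmic factor (Theorem 2).
- For a fixed number of periods, the loss of revenue disappears. Side constraints with bounded integer coefficients, such as processing limits and blending requirements, can be included. Every constraint is then met up to $\varepsilon$ times the cumulative capacity (Theorem 3).
- With exact capacities, two periods make the problem strongly NP-hard on a standard block model with unit weights. With signed profits, no approximation ratio is achievable in polynomial time unless P = NP (Theorem 4).

Thus, for two periods and nonnegative profits, reaching the optimal value is NP-hard, but it takes almost linear time once any fixed percentage of the total capacity may be added. The constants of the schemes are far too large for direct use.

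The schemes rest on the fact that the deep part of a pit can be described coarsely. Rounding the pit outward at depth $d$ to a resolution proportional to $d$, as in a Whitney decomposition, keeps all the ore and adds little weight. We combine this with four known techniques:

- the shifting method of Hochbaum and Maass [13], in its multi-scale forms [1, 9];
- the deterministic shifts of Chan [5];
- approximate Pareto sets [19];
- the decomposition of the time axis used by Sitters [20] for minimum latency problems.

The hardness proof builds its profits from the dual flows of [8]. It uses the second period to let two families of constraints cross inside a block model.

Section 2 introduces the objective, the LP relaxation and regular block models. Section 3 computes a short list that approximates all chains of nested pits of a fixed length. Section 4 derives the two schemes, Section 5 proves the hardness results, and Section 6 concludes.

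## 2 The CPIT on regular block models

### 2.1 Revenue, cost and the LP relaxation

The profits are given as $p_i=r_i-\kappa w_i$. Here $r_i\in\mathbb Z_{\ge0}$ is the *revenue* of block $i$, and $\kappa\ge0$ is the mining cost per unit of weight. Every integer profit vector has this form, and nonnegative profits allow $\kappa=0$. Let $R(M):=\sum_{i\in M}r_i$.

Set $C_t:=c_1+\dots+c_t$ and $\alpha_t:=\gamma_t-\gamma_{t+1}\ge0$, where $\gamma_{T+1}:=0$. Summation by parts gives

$$\mathrm{NPV}(\mathcal S)=\sum_t\alpha_tP(S_t)=\mathrm{Rev}(\mathcal S)-\mathrm{Cost}(\mathcal S),\tag{1}$$

where $\mathrm{Rev}(\mathcal S):=\sum_t\alpha_tR(S_t)$ is the discounted revenue and $\mathrm{Cost}(\mathcal S):=\kappa\sum_t\alpha_tW(S_t)$ is the discounted mining cost.

The LP relaxation has vectors $0=x^0\le x^1\le\dots\le x^T$ in $[0,1]^{\mathcal I}$ and reads

$$\max\Big\{\sum_t\alpha_t\,p\cdot x^t\ :\ w\cdot(x^t-x^{t-1})\le c_t,\ \ x^t_i\le x^t_j\ \text{ for all } t \text{ and } (i,j)\in\mathcal A\Big\}.\tag{2}$$

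It is solved by filling the macroitems of positive profit, in order, up to each cumulative capacity $C_t$ [6, 8].

The bound (2) can be arbitrarily weak even if extra capacity is allowed. Let $T=1$, and let the mine consist of one valuable block together with the worthless blocks that precede it. If the capacity is one third of the total weight, then (2) has positive value. Yet no pit of at most twice that capacity has positive profit.

### 2.2 Regular block models

The *preceding set* $F_i$ consists of the blocks reachable from $i$, including $i$ itself. The smallest pit containing a set $M$ is $F(M):=\bigcup_{i\in M}F_i$.

In a *block model*, the blocks are distinct pairs $(u,d)$. The *column* $u$ belongs to $\mathbb Z^2$, and the integer $d\ge1$ is the *depth* below the ground in that column.

**Definition 1.** Let $\beta$ be a positive integer. A block model is *$\beta$-regular* if every block $i=(u,d)$ satisfies the following conditions.

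- **(R1)** If $d>1$, then $(u,d-1)\in F_i$. If $d>\beta$, then $(v,d-\beta)\in F_i$ for each of the four grid neighbors $v$ of $u$.
- **(R2)** Every $(v,d')\in F_i$ satisfies $\|u-v\|_\infty\le\beta d$ and $d'\le\beta d$.

Condition (R1) limits the steepness of a wall, and (R2) limits the size of the excavation needed to reach a block. A $\beta$-regular model is also regular for every larger parameter, so we assume that $\beta$ is a power of two.

*Remark 1.* We use the convention that a block whose cone would leave the sides of the model has been removed. On flat ground, the *five-block pattern* has an arc from $(u,d)$ to $(v,d-1)$ whenever $\|u-v\|_1\le1$. It is 1-regular, and so is the nine-block pattern.

More generally, suppose that the ground elevations of columns $u$ and $v$ differ by at most $\sigma\|u-v\|_2+1$. Suppose also that $F_i$ contains every block seen from $i$ at upward slope at least $\sigma_2$, and only blocks seen at upward slope at least $\sigma_1$, where $\sigma<\sigma_1\le\sigma_2$. Then (R1) holds for $\beta\ge\sigma+\sigma_2+1$. Every $(v,d')\in F_i$ satisfies $d'\le d+1-(\sigma_1-\sigma)\|u-v\|_2$, so (R2) holds for $\beta\ge\max\{2,1/(\sigma_1-\sigma)\}$.

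Pits in a regular model are described by Lipschitz functions. For a pit $M$, let $h_M(u)$ be the largest depth of a block of $M$ in column $u$, or $0$ if there is none.

**Proposition 1.** *In a $\beta$-regular model, every pit $M$ equals $\{(u,d):1\le d\le h_M(u)\}$, and $|h_M(u)-h_M(v)|\le2\beta\|u-v\|_\infty$ for all $u,v\in\mathbb Z^2$.*

*Proof.* The first claim follows from the first part of (R1). The second part gives $h_M(v)\ge h_M(u)-\beta$ for neighboring columns. Any two columns $u,v$ are joined by a grid path with at most $2\|u-v\|_\infty$ steps. □

In Sections 3 and 4, the model is $\beta$-regular, the coordinates of its blocks are nonnegative, and all weights lie in $\{1,\dots,\omega\}$. Let $L$ be $2$ plus the binary logarithm of the largest among $n$, the coordinates and the revenues. Running times count arithmetic operations and comparisons. The exponent in $L^{O(1)}$ may depend on all parameters that a statement declares fixed.

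## 3 Approximating chains of nested pits

A *$K$-chain* is a sequence of pits $M_1\subseteq\dots\subseteq M_K$. We first describe chains by means of a hierarchy of cubes, and then optimize over these descriptions.

### 3.1 Packages

**Definition 2.** For $k\ge0$, partition $\mathbb Z^2$ into the dyadic squares of side $2^k$. A *package of level $k$* is a nonempty set consisting of all blocks whose column lies in one such square and whose depth lies in $[2^k,2^{k+1})$.

The packages partition $\mathcal I$. Given a package $G$ of level $k$, enlarge its square by $2\beta2^k$ in each direction and take all depths up to $2\beta2^k$. We call the result the *box* of $G$. Its base has side at most $5\beta2^k$, and it contains $F(G)$ by (R2). Hence

$$W(F(G))\le b_G:=50\,\omega\beta^3\,8^k.\tag{3}$$

Every error will be charged to a package. The next result bounds the total charge with no factor for the number of levels.

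**Proposition 2.** *If a pit $M$ meets exactly $n_k(M)$ packages of level $k$, then*

$$\sum_{k\ge0}8^k\,n_k(M)\le64\beta^2\,W(M).$$

*Proof.* Suppose that a package of level $k$ meets $M$ in column $u$. Then $h_M(u)\ge2^k$. By Proposition 1, we have $h_M(v)\ge2^{k-1}$ whenever $\|u-v\|_\infty\le2^k/(4\beta)$. The square of the package contains at least $4^k/(16\beta^2)$ such columns $v$. Since the squares of one level are disjoint,

$$4^kn_k(M)\le16\beta^2\,\big|\{v:h_M(v)\ge2^{k-1}\}\big|.$$

Multiply by $2^k$ and sum over $k$. For a fixed column $v$, the numbers $2^k$ with $2^{k-1}\le h_M(v)$ add up to at most $4h_M(v)$. Finally, $\sum_vh_M(v)=|M|\le W(M)$. □

### 3.2 Layouts

Fix $K\ge1$ and $\delta\in(0,1]$. Let $q$ be the smallest power of two such that

$$q\ge14000\,K\omega\beta^5/\delta.\tag{4}$$

Let $\bar k$ be the smallest integer such that $2^{\bar k}$ exceeds all coordinates and depths. For $0\le k\le\bar k$, set

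$$s_k:=16q\beta2^k,\qquad \ell_k:=\max\{1,2^k/q\}.$$

A *shift* is one of the $q+1$ integers $\sigma_a:=\lfloor a\,s_{\bar k}/(q+1)\rfloor$, where $a\in\{0,\dots,q\}$.

Given a shift, the *cells* of level $k$ are the squares of side $s_k$ in the grid with origin $(\sigma_a,\sigma_a)$. The *prism* of such a cell consists of the positions in its columns with depth at most $2\beta2^k$. We divide the prism into *cubes of level $k$*, of side $\ell_k$. There are at most $512\beta^3q^5$ cubes in a prism. For $k<\bar k$, each cube of level $k$ lies in a unique cube of level $k+1$, its *parent*. Cubes of different levels are regarded as distinct even if they occupy the same positions.

A package of level $k$ is *uncut* if its box lies in the prism of one cell of level $k$. Otherwise it is *cut*. Few shifts cut a given package.

**Proposition 3.** *Every package is cut by at most two of the $q+1$ shifts.*

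*Proof.* The number $q+1$ is odd and $s_{\bar k}/s_k$ is a power of two. Therefore the numbers $a\,s_{\bar k}/(q+1)$ are equally spaced modulo $s_k$, at distance $s_k/(q+1)\ge8\beta2^k$. After rounding down, any two of them are still more than $5\beta2^k$ apart modulo $s_k$. In each of the two coordinates, the base of a box of level $k$ is therefore divided by the grid of at most one shift. □

**Definition 3.** A *layout* consists of a shift and of a label in $\{1,\dots,K,\infty\}$ for every cube and every cut package. No cube may have a larger label than its parent. For $j\in\{1,\dots,K\}$, we use the following notation.

- $U_j$ is the set of blocks that lie in a cube with label at most $j$.
- $A_j$ is the set of *accepted* blocks. A block of a cut package is accepted if the package has label at most $j$. A block $i$ of an uncut package of level $k$ is accepted if every cube of level $k$ that meets $F_i$ has label at most $j$.
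- The *charge* $a_j$ is $W(U_j)$ plus the sum of $b_G$ over the cut packages $G$ with label at most $j$.

The set $U_j$ need not be a pit. Nevertheless, a layout yields a chain whose weights are bounded by its charges.

**Proposition 4.** *For every layout, the pits $F(A_1),\dots,F(A_K)$ form a $K$-chain, and $W(F(A_j))\le a_j$ for all $j$.*

*Proof.* The sets $A_j$ increase with $j$. If $i\in A_j$ belongs to an uncut package, then $F_i\subseteq U_j$. The preceding sets of the other accepted blocks are accounted for by (3). □

Conversely, every chain is contained in a layout of almost the same weight.

**Proposition 5.** *For every $K$-chain $(M_j)$ there is a layout with $M_j\subseteq A_j$ and $a_j\le(1+\delta)W(M_j)$ for all $j$.*

*Proof.* Fix a shift. Label each cut package with the smallest $j$ for which it meets $M_j$. Call a cube of level $k$ *$j$-marked* if it meets $F_i$ for some $i\in M_j$ in an uncut package of level $k$. Label each cube with the smallest $j$ for which the cube or one of its ancestors is $j$-marked. In both cases the label is $\infty$ if no such $j$ exists. This defines a layout, and $M_j\subseteq A_j$.

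*The excess of $U_j$.* A block of $U_j\setminus M_j$ lies in a $j$-marked cube of some level $k$. This cube meets the box of a package of level $k$ that meets $M_j$. It is also *mixed*, meaning that it contains a block of $M_j$ and a block outside $M_j$. In particular $\ell_k>1$, so $\ell_k=2^k/q$.

The base of the box meets at most $(5\beta q+1)^2\le36\beta^2q^2$ vertical stacks of cubes of level $k$. By Proposition 1, the function $h_{M_j}$ varies by less than $2\beta\ell_k$ over the base of one stack. Each stack thus contains at most $2\beta+1\le3\beta$ mixed cubes. The mixed cubes associated with one package weigh at most

$$108\,\omega\beta^3q^2\ell_k^3=108\,\omega\beta^3\,8^k/q.$$

By Proposition 2, every shift satisfies

$$W(U_j)\le\big(1+6912\,\omega\beta^5/q\big)\,W(M_j).\tag{5}$$

*The cut packages.* Let $B_j$ be the sum of $b_G$ over the cut packages that meet $M_j$. By (3) and Propositions 2 and 3, the average of $B_j$ over the shifts is at most $6400\,\omega\beta^5W(M_j)/q$. Average the sum of $B_j/W(M_j)$, taken over the nonempty pits $M_j$. This gives one shift for which

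$$B_j\le6400\,K\omega\beta^5\,W(M_j)/q\qquad\text{for all }j.\tag{6}$$

Adding (5) and (6) and using (4) completes the proof. □

### 3.3 A dynamic program over layouts

For a vector $y$ indexed by the blocks, let $y(M):=\sum_{i\in M}y_i$. Two nonnegative numbers are *within a factor $f$* if each is at most $f$ times the other. The next result represents all layouts by a short list.

**Proposition 6.** *Fix $K,\delta,\beta,\omega$. Suppose we are given numbers $\alpha_1,\dots,\alpha_K\ge0$ and a fixed number of nonnegative integer vectors $y$ with entries at most $\omega2^L$. In time $(n+m)L^{O(1)}$ one can compute a list of $L^{O(1)}$ layouts with the following property. For every layout, some listed layout has all the quantities $a_j$ and $y(A_j)$ within a factor $1+\delta$ of those of the given layout, and its score $\sum_j\alpha_jR(A_j)$ is at least as large.*

*Proof.* We treat each shift separately and ignore the cells that contain no block. There are at most $n$ cells on each level and at most four on level $\bar k$. Under inclusion, and with an artificial root, they form a tree in which each node has at most four children. Assign each package of level $k$ to a cell of level $k$ that contains one of its blocks. Every cell then has a bounded number of cubes and packages, and hence a bounded number of labelings.

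Each quantity in the statement is a sum of nonnegative contributions of the cells. To see this for $W(U_j)$, give the missing parents of the cubes of level $\bar k$ the label $\infty$. Every block of $U_j$ lies in exactly one cube whose label is at most $j$ and whose parent has a label greater than $j$. We count its weight in the cell of that cube. The terms $b_G$ and the accepted blocks are counted in the cell to which their package is assigned. The contribution of a cell thus depends only on its own labels and on the labels of the parents of its cubes.

To test acceptance, we need to know which cubes of level $k$ meet $F_i$, for each block $i$ of an uncut package of level $k$. The set $F_i$ lies in a single prism. One pass through that prism in reverse topological order, taking unions over out-neighbors, gives this information. The prisms of one level are disjoint, so all contributions are computed in time $O(n+m)$ per level.

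Let $\eta:=\delta/(2\bar k+4)$. For each cell and each labeling of the parents of its cubes, we build a table of labelings of the subtree of the cell. We try every admissible labeling of the cell and every choice of one entry from the corresponding table of each child. Two results are *similar* if, for each quantity $a_j$ and $y(A_j)$, their contributions are both zero or lie in the same interval $[(1+\eta)^e,(1+\eta)^{e+1})$ with $e$ an integer. From each similarity class we keep one result of largest score. The root is treated in the same way.

All the quantities are integers of size $2^{O(L)}$, and $\bar k=O(L)$. Each table therefore has $L^{O(1)}$ entries. Storing entries by pointers to the tables of the children gives the stated running time.

We claim that every labeling of the subtree of a cell of level $k$ is represented in its table within a factor $(1+\eta)^{k+1}$, with no loss of score. Indeed, keep the labels of the cell and replace the labelings of the subtrees of its children by their representatives, which exist by induction. Passing to the entry retained from the resulting similarity class costs one further factor $1+\eta$ and does not lower the score. At the root, the factor is $(1+\eta)^{\bar k+2}\le e^{\delta/2}\le1+\delta$. □

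We can now state the main result of this section. It approximates all chains of pits, including those that divide macroitems.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and integers $K,s,\beta,\omega$. Consider a $\beta$-regular block model with weights in $\{1,\dots,\omega\}$, numbers $\alpha_1,\dots,\alpha_K\ge0$, and integer vectors $z^1,\dots,z^s$ with entries in $[-\omega,\omega]$. In time $(n+m)L^{O(1)}$ one can compute a list of $L^{O(1)}$ $K$-chains such that, for every $K$-chain $(M_j)$, some listed chain $(S_j)$ satisfies:*

- *(a) $W(S_j)\le(1+\varepsilon)W(M_j)$ and $R(S_j)\ge(1-\varepsilon)R(M_j)$ for all $j$;*
- *(b) $\sum_j\alpha_jR(S_j)\ge\sum_j\alpha_jR(M_j)$;*
- *(c) $|z^e(S_j)-z^e(M_j)|\le\varepsilon W(M_j)$ for all $e$ and $j$.*

*Proof.* Let $\delta:=\varepsilon/(14\omega)$. Apply Proposition 6 to the vectors $w$ and $r$ and to the positive and negative parts of each $z^e$. For every listed layout, output the chain of Proposition 4.

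Given $(M_j)$, let $A_j$ and $a_j$ refer to the layout of Proposition 5. Let $A'_j$ and $a'_j$ refer to its listed representative, and set $S_j:=F(A'_j)$. We have $M_j\subseteq A_j$ and $A'_j\subseteq S_j$. Since revenues are nonnegative, the comparison of scores gives (b). Moreover,

$$W(S_j)\le a'_j\le(1+\delta)^2W(M_j),\qquad y(S_j)\ge y(A'_j)\ge(1-\delta)\,y(M_j)\tag{7}$$

for each tracked vector $y$. This gives (a).

For (c), let $y$ be the positive or negative part of some $z^e$, so that $0\le y\le\omega w$. From $W(A_j)\le a_j$ we get $W(A_j\setminus M_j)\le\delta W(M_j)$. Applying (7) to $w$, we get $W(S_j\setminus A'_j)\le4\delta W(M_j)$. Consequently,

$$y(S_j)\le(1+\delta)\big(y(M_j)+\omega\delta W(M_j)\big)+4\omega\delta W(M_j)\le y(M_j)+7\omega\delta W(M_j).$$

Together with (7), this shows that $|y(S_j)-y(M_j)|\le7\omega\delta W(M_j)$. Adding the errors of the two parts proves (c). □

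## 4 Approximation schemes for the CPIT

### 4.1 Any number of periods

Theorem 1 handles only a fixed number of pits at a time. For a long horizon, we observe that a pit is cheap to add to a much heavier one. Pits of very different weights can therefore be chosen independently.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$, $\beta$ and $\omega$. Consider a CPIT instance with any number of periods on a $\beta$-regular block model with weights in $\{1,\dots,\omega\}$. A deterministic algorithm computes, in time $(n+m)\,T\,L^{O(1)}$, a schedule $\mathcal S$ such that*

$$W(S_t\setminus S_{t-1})<(1+\varepsilon)c_t+\omega\qquad\text{for all }t,$$

*and such that every feasible schedule $\mathcal S^*$ satisfies*

$$\mathrm{NPV}(\mathcal S)\ge(1-\varepsilon)\,\mathrm{Rev}(\mathcal S^*)-(1+\varepsilon)\,\mathrm{Cost}(\mathcal S^*).$$

*Proof.* Set

$$\theta:=\varepsilon/5,\qquad g:=\lceil\log_{1+\theta}(1/\theta)\rceil,\qquad b:=\lceil1/\theta\rceil,\qquad\lambda:=(1+\theta)^2(1+2\theta).$$

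Since $\theta\le1/10$, we have $\lambda\le1+\varepsilon$. Let $\mathcal L$ be the list of Theorem 1 for accuracy $\theta$ and $K:=g(b-1)$. Only property (a) is needed. It implies in particular that $\mathcal L$ contains the chain of empty pits.

Let $v_j:=(1+\theta)^j$ for $j=0,\dots,J$, where $v_J$ is the first value that is at least $W(\mathcal I)$. For an integer $V\in[1,W(\mathcal I)]$, let $j(V)$ be the smallest index with $v_{j(V)}\ge V$. Then $v_{j(V)}\le(1+\theta)V$.

Given an *offset* $o\in\{0,\dots,b-1\}$, call the index $j$ *skipped* if $\lfloor j/g\rfloor\equiv o\pmod b$. A *phase* is a maximal run of indices that are not skipped. Each phase has at most $K$ indices, and consecutive phases are separated by $g$ skipped indices.

*Plans.* A *plan* consists of:

- an offset;
- integers $0=V_0\le V_1\le\dots\le V_T\le W(\mathcal I)$ with $V_t-V_{t-1}\le c_t$;
- one chain of $\mathcal L$ for each phase.

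The first pits of the chain of a phase are attached, in order, to the indices of that phase. We denote by $Q_j$ the pit attached to $j$, and we require $W(Q_j)\le(1+\theta)v_j$.

Let $\rho(V):=R(Q_{j(V)})$ if $V\ge1$ and $j(V)$ is not skipped, and let $\rho(V):=0$ otherwise. The *value* of the plan is

$$\sum_t\alpha_t\big(\rho(V_t)-\kappa\lambda V_t\big).\tag{8}$$

*Every plan gives a schedule of at least the same value.* For an index $j$ that is not skipped, let $Q'_j$ be the union of all the attached pits $Q_i$ with $i\le j$. Within a phase these pits are nested. Thus $Q'_j$ is the union of $Q_j$ and of the last attached pit of each earlier phase. Going back over $g$ skipped indices multiplies $v_i$ by at most $\theta$. Hence

$$W(Q'_j)\le(1+\theta)v_j(1+\theta+\theta^2+\cdots)\le(1+\theta)(1+2\theta)v_j.$$

In particular, $W(Q'_{j(V)})\le\lambda V$ whenever $j(V)$ is not skipped.

Order the blocks so that every prefix is a pit and every $Q'_j$ is a prefix. Let $S_t$ be the longest prefix of weight at most $\lambda V_t$. Then $R(S_t)\ge\rho(V_t)$. By (1), the NPV of this schedule is at least (8). Moreover, either $S_{t-1}=\mathcal I$ or $W(S_{t-1})>\lambda V_{t-1}-\omega$. In both cases $W(S_t\setminus S_{t-1})<\lambda c_t+\omega$.

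*A good plan exists.* Let $\mathcal S^*$ be feasible and set $V_t:=W(S^*_t)$. Let $M_j$ be the largest of the pits $S_0^*,\dots,S_T^*$ whose weight is at most $v_j$. These pits are nested, and $S^*_t\subseteq M_{j(V_t)}$ whenever $V_t\ge1$.

For each phase, apply Theorem 1(a) to its pits $M_j$, repeating the last one to obtain $K$ pits. The resulting chain of $\mathcal L$ satisfies $W(Q_j)\le(1+\theta)v_j$. It also gives $\rho(V_t)\ge(1-\theta)R(S^*_t)$, unless $j(V_t)$ is skipped. Each index is skipped for exactly one offset. By averaging, some offset gives a plan of value at least

$$(1-\theta)(1-1/b)\,\mathrm{Rev}(\mathcal S^*)-\lambda\,\mathrm{Cost}(\mathcal S^*)\ge(1-\varepsilon)\,\mathrm{Rev}(\mathcal S^*)-(1+\varepsilon)\,\mathrm{Cost}(\mathcal S^*).$$

*A best plan can be computed.* For each offset we use dynamic programming over states $(t,V,\chi)$. Here $V$ is the value of $V_t$, and $\chi$ is an admissible chain for the phase of $j(V)$. If $V=0$ or $j(V)$ is skipped, $\chi$ is a dummy symbol. A state determines the $t$-th term of (8).

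The predecessors of this state are the states $(t-1,V',\chi')$ with $V-c_t\le V'\le V$, where $\chi'=\chi$ is required if $j(V')$ and $j(V)$ lie in the same phase. Since $V_t$ is nondecreasing, the visits to a phase are consecutive. This rule therefore assigns a single chain to each visited phase. The other phases receive the empty chain.

The values $V$ belonging to one phase form an interval. The best predecessor is thus found by two range-maximum queries, one for $\chi'=\chi$ and one for arbitrary $\chi'$. Each query takes time $O(L)$ with a segment tree. There are $O(Tn|\mathcal L|)$ states, which gives the stated running time. □

*Remark 2.* With nonnegative profits we may take $\kappa=0$, and the schedule has at least $1-\varepsilon$ times the optimal value. In general, an optimal schedule has nonnegative value, so its cost is at most its revenue. The loss is then at most $2\varepsilon$ times its discounted revenue.

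*Remark 3.* In Theorem 2 it suffices that the ratio $w_{\max}/w_{\min}$ be bounded. Round the weights up to multiples of $\varepsilon w_{\min}$, multiply the capacities by $1+\varepsilon$, and use $\varepsilon w_{\min}$ as the unit of weight. Feasible schedules remain feasible, and their cost grows by a factor of at most $1+\varepsilon$. The guarantee then holds with $O(\varepsilon)$ in place of $\varepsilon$ and with the additive term $(1+\varepsilon)w_{\max}$.

### 4.2 A fixed number of periods, with side constraints

Mine plans often limit further quantities, such as the tonnage sent to the plant or the balance of a blend. We model these limits by

$$\underline c_{et}\le z^e(S_t\setminus S_{t-1})\le\overline c_{et},\qquad e=1,\dots,s,\quad t=1,\dots,T.\tag{9}$$

For fixed $T$, Theorem 1 applies to the whole schedule at once, and no revenue is lost.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, $T$, $s$, $\beta$ and $\omega$. Consider a $\beta$-regular block model with weights in $\{1,\dots,\omega\}$, and integer vectors $z^e$ with entries in $[-\omega,\omega]$. Suppose that some feasible schedule satisfies (9). In time $(n+m)L^{O(1)}$ one can compute a schedule $\mathcal S$ that violates the capacity and the constraints (9) of each period $t$ by at most $\varepsilon C_t$, and such that*

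$$\mathrm{NPV}(\mathcal S)\ge\mathrm{Rev}(\mathcal S^*)-(1+\varepsilon)\,\mathrm{Cost}(\mathcal S^*)$$

*for every feasible schedule $\mathcal S^*$ satisfying (9). If $\kappa=0$, the value of $\mathcal S$ is at least the optimal value.*

*Proof.* Apply Theorem 1 with $K=T$, accuracy $\varepsilon/2$, the numbers $\alpha_t$ of (1), and the vectors $w,z^1,\dots,z^s$. Among the listed chains whose violations respect the stated bounds, return one of largest NPV.

Consider the listed chain that corresponds to $\mathcal S^*$. By property (c), each of its quantities in period $t$ differs from that of $\mathcal S^*$ by at most

$$\tfrac\varepsilon2\big(W(S^*_t)+W(S^*_{t-1})\big)\le\varepsilon C_t.$$

This chain is therefore among those considered. Properties (a) and (b), together with (1), give the bound on its value. □

## 5 Hardness with two periods

In this section the ground is flat, all weights equal one, and the arcs are those of the five-block pattern. The *cone* of a position $(u,d)$ consists of the positions $(v,d')$ with $d'\ge1$ and $\|u-v\|_1\le d-d'$. The cone of a set is the union of the cones of its elements. A *bench* is the set of blocks at one depth.

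### 5.1 Tying blocks together by a flow

Theorem 3 of [8] shows that, within a macroitem of ratio $\lambda$, the numbers $p_i-\lambda w_i$ are the net outflows of a nonnegative flow. We use this relation in the opposite direction, and define the profits from a flow.

Partition the blocks into *groups*, each of which induces a weakly connected subgraph. Send one unit of flow along every arc that has both ends in the same group. Let $f_i\in[-5,5]$ be the outflow of block $i$ minus its inflow.

**Proposition 7.** *Every vector $x$ satisfying the precedence constraints has $f\cdot x\le0$. A pit $S$ has $f(S)=0$ if it is a union of groups, and $f(S)\le-1$ otherwise.*

*Proof.* We have $f\cdot x=\sum(x_i-x_j)$, where the sum ranges over the arcs $(i,j)$ inside the groups. Every term is nonpositive. Since the groups are connected, all terms vanish exactly when $x$ is constant on each group. For the indicator vector of a pit, the terms are integers. □

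### 5.2 The construction

We reduce from the NP-complete problem Clique [12]. The input is a simple graph with vertices $1,\dots,\nu$ and edges $e_1,\dots,e_\mu$, and an integer $k$ with $2\le k\le\nu$ and $\binom k2\le\mu$. As in [14], the capacities will select $k$ vertices and $\binom k2$ edges.

We represent vertices and edges by perpendicular excavations. An edge excavation passes under every vertex excavation, so it requires all of them. Single-block markers will record which vertices were selected in the first period.

Write positions as $(x,y,d)$, and set $X:=10\mu+10+\nu\mu$. There are four kinds of groups.

- **Rows.** For each vertex $i$, take the *seeds* $(x,y,4)$ with $0\le x\le X$ and $|y-10i|\le1$. Row $i$ is the part of their cone at depths 3 and 4. All rows have the same size $a$, and $a>\nu\mu$.

- **Markers.** For each vertex $i$ and each edge $e_j$, marker $(i,j)$ is a single block. It is $(10j+1,10i,5)$ if $i\in e_j$, and $(10j+2,10i,5)$ otherwise.

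- **Trenches.** Set $Y:=\nu a+\nu\mu+10\nu+10$. For each edge $e_j$, take the seeds $(10j,y,6)$ with $0\le y\le Y$. Trench $j$ is the part of their cone at depth at least 3, with the rows and markers removed.

- **The cover.** This is the cone of a square of blocks at depth 2, specified below.

At depth at least 3, the cone of trench $j$ lies in the strip $|x-10j|\le3$. These strips are disjoint, and the rows meet all of them in the same way. The cone contains exactly two markers, namely the markers $(i,j)$ with $i\in e_j$. Hence the trenches are disjoint and have a common size $\tau$, where $\tau>Y>\nu a+\nu\mu$.

Set

$$c_2:=(\nu-k)a+\binom k2\tau.$$

The cover $O$ is the cone of the blocks $(x,y,2)$ with $-10\le x,y\le c_2+10$. It contains every position of depth at most 2 that precedes a block of another group, and $|O|>c_2$. Finally, set

$$c_1:=|O|+ka+k\mu.$$

The block model is the union of all groups. It contains the cone of each of its blocks, so it is 1-regular. It has six benches and polynomial size.

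Each group is weakly connected. For a row or the cover, two neighboring blocks of the lower bench share an out-neighbor, and every block of the upper bench is an out-neighbor of a block of the lower bench. In trench $j$, consecutive seeds share an out-neighbor $(10j,y,5)$, which is neither a marker nor a row block. Every other block of the trench is reached by a directed path from a seed. This path stays in the trench, because the cover, the rows and the markers together form a pit.

A union of groups is a pit exactly when it respects the following rules:

- every group requires the cover;
- marker $(i,j)$ requires row $i$;
- trench $j$ requires all rows and the two markers $(i,j)$ with $i\in e_j$.

Call a schedule *full* if $S_1$ and $S_2$ are unions of groups with $|S_1|=C_1$ and $|S_2|=C_2$. Full schedules correspond to cliques.

**Proposition 8.** *A full schedule exists if and only if the graph has a clique with $k$ vertices.*

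*Proof.* Given such a clique, let $S_1$ consist of the cover, the $k$ rows of its vertices, and the $k\mu$ markers of these rows. Obtain $S_2$ by adding the other rows and the $\binom k2$ trenches of its edges. This schedule is full.

Conversely, consider a full schedule. Both pits contain the cover. Since $|S_1\setminus O|=ka+k\mu<\tau$, the first pit contains no trench. There are fewer than $a$ markers in total, so $S_1$ contains exactly $k$ rows and $k\mu$ markers. Each marker requires its row. The markers of $S_1$ are therefore exactly those of its $k$ rows.

Next,

$$|S_2\setminus O|=\binom k2\tau+\nu a+k\mu.$$

All rows and markers together have fewer than $\tau$ blocks, so $S_2$ contains exactly $\binom k2$ trenches. It then contains all $\nu$ rows, and hence exactly $k\mu$ markers. These are the markers of $S_1$. Each trench of $S_2$ thus represents an edge with both ends among the $k$ vertices selected by $S_1$. These vertices form a clique. □

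### 5.3 The hardness theorem

It remains to choose profits that reward full schedules.

**Theorem 4.** *Consider the CPIT with two periods, unit weights, flat ground, six benches and the five-block pattern.*

- *(a) For any fixed rational discount factors $\gamma_1>\gamma_2>0$, it is NP-hard to decide whether the optimal value equals the LP bound (2), even with profits in $\{0,\dots,10\}$.*
- *(b) For $\gamma_1=1$ and $\gamma_2=1/2$, with integer profits of polynomially bounded absolute value, it is NP-hard to decide whether some feasible schedule has positive value. Hence, unless P = NP, no polynomial-time algorithm that respects the capacities achieves a positive approximation ratio.*

*Proof.* (a) Set $p_i:=5+f_i$. By Proposition 7, every solution of (2) satisfies $p\cdot x^t\le5C_t$. The constant vectors $x^t\equiv C_t/n$ are feasible and attain equality. The LP bound is therefore $5(\alpha_1C_1+\alpha_2C_2)$. Since $\alpha_1,\alpha_2>0$, a feasible schedule attains this bound exactly when it is full. The claim follows from Proposition 8.

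(b) Set $p_i:=2+4nf_i$, and then subtract $C_1+C_2-1$ from the profit of one block of the cover. The value of a schedule is $(P(S_1)+P(S_2))/2$. If one of its pits is not a union of groups, Proposition 7 bounds this value by $(2n+2n-4n)/2=0$.

Now consider a feasible schedule whose pits are both unions of groups. If $S_1$ is empty, then $|S_2|\le c_2<|O|$. Thus $S_2$ is empty too, and the value is zero. Otherwise both pits contain the cover, and the value is

$$|S_1|+|S_2|-(C_1+C_2-1).$$

This is positive exactly when the schedule is full. Proposition 8 again gives the claim. □

*Remark 4.* In part (a), every pit $S$ satisfies $P(S)\le5|S|$, with equality for $S=\mathcal I$. The whole mine is therefore a single macroitem. Its optimal sequence is trivial, and all the difficulty lies in dividing this macroitem between the periods.

## 6 Conclusion

On regular block models with bounded weights, the CPIT admits an approximation scheme with slightly enlarged capacities for any number of periods. Its running time is almost linear in the size of the time-indexed formulation, and its error is measured against discounted revenue and cost. For a fixed number of periods, it loses no revenue and handles side constraints approximately. Without slack, the problem is strongly NP-hard for two periods on a standard block model.

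Several questions remain open. Theorem 4 excludes exact capacities combined with a multiplicative guarantee on the net value. It does not exclude a multi-period scheme that keeps only one of the two kinds of slack in Theorem 2. We also do not know whether the absence of revenue loss in Theorem 3 extends to an unbounded number of periods. Finally, the number of labelings of a cell is very large. It would be useful to know whether the depth-dependent aggregation of Section 3 is effective in practice when an integer programming solver replaces the dynamic program.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[2] D. Bienstock and M. Zuckerberg. Solving LP relaxations of large-scale precedence constrained problems. In *Proceedings of IPCO*, pages 1–14, 2010.

[3] N. Boland, I. Dumitrescu, G. Froyland, and A. M. Gleixner. LP-based disaggregation approaches to solving the open pit mining production scheduling problem with block processing selectivity. *Computers & Operations Research*, 36(4):1064–1089, 2009.

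[4] R. A. Carrasco, D. Fuentes, and E. Moreno. Approximation algorithm for resource-constrained project scheduling problems with net present value objective. Preprint, 2022.

[5] T. M. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *Journal of Algorithms*, 46(2):178–189, 2003.

[6] R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno, and E. Rubio. A new algorithm for the open-pit mine production scheduling problem. *Operations Research*, 60(3):517–528, 2012.

[7] I. Doron-Arad, G. Kortsarz, J. Naor, B. Schieber, and H. Shachnai. Approximations and hardness of packing partially ordered items. arXiv:2403.01568, 2024.

[8] V. Dose, F. Furini, and M. Locatelli. Optimal macroitem sequences in the precedence constrained knapsack problem. Preprint.

[9] T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM Journal on Computing*, 34(6):1302–1323, 2005.

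[10] D. Espinoza, M. Goycoolea, E. Moreno, and A. Newman. MineLib: A library of open pit mining problems. *Annals of Operations Research*, 206:93–114, 2013.

[11] Z. Gao, J. R. Birge, and V. Gupta. Approximation schemes for multiperiod binary knapsack problems. arXiv:2104.00034, 2021.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, San Francisco, 1979.

[13] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[14] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

[15] T. B. Johnson. *Optimum Open Pit Mine Production Scheduling*. PhD thesis, University of California, Berkeley, 1968.

[16] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Applied Mathematics*, 155(8):889–897, 2007.

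[17] H. Lerchs and I. Grossmann. Optimum design of open-pit mines. *CIM Bulletin*, 58:47–54, 1965.

[18] C. Meagher, R. Dimitrakopoulos, and D. Avis. Optimized open pit mine design, pushbacks and the gap problem: a review. *Journal of Mining Science*, 50(3):508–526, 2014.

[19] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.

[20] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289, 2013.
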